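# A SHORT PROOF OF THE INVARIANCE PRINCIPLE FOR KERNEL-WEIGHTED PARTIAL SUMS OF MIXING TIME SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steland (2003, Theorem 3.1) established a Gaussian limit for the kernel-weighted partial sum process of a strongly mixing time series, when the bandwidth is asymptotically proportional to the time horizon. We give a short proof of this theorem. It applies to Lipschitz kernels and to centered, strictly stationary data with a finite moment of order $\gamma>2$ and mixing coefficients $O(k^{-\beta})$, $\beta>\gamma/(\gamma-2)$. These assumptions are weaker than the original ones. The proof rests on one maximal inequality, which we derive from the CUSUM recursion by convexity and telescoping. It serves for tightness, for normality of the limit, and for convergence of the covariances. No limit theorem and no moment bound for sums is quoted.

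**Keywords:** Control chart, CUSUM recursion, invariance principle, kernel smoothing, maximal inequality, strong mixing.

## Introduction

A common way to monitor a stream of observations is to compute a weighted average of the recent past and to raise an alarm when it exceeds a threshold. Calibrating the threshold requires the in-control distribution of the whole trajectory of averages. For kernel weights and strongly mixing data, the main theorem of Steland (2003, Theorem 3.1) supplies a Gaussian approximation to this trajectory. His results on stopping rules are built on it.

Let us recall the available proofs. The original one treats the finite-dimensional distributions by large and small blocks, Bradley's coupling lemma, truncation, and the Lindeberg theorem. It relies on the moment bounds of Yokoyama (1980), both there and for tightness.

A more economical route starts from the invariance principle for unweighted sums, for instance that of Herrndorf (1984), and inserts the kernel by summation by parts. Steland (2012) uses these devices for related kernel statistics. The difficulty then lies in the quoted principle. Its usual proofs combine a maximal inequality with a central limit theorem obtained by blocking, martingale approximation, or Lindeberg's method; see the survey by Merlevède, Peligrad and Utev (2006).

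The separate central limit theorem can be avoided. As in Billingsley (1968, Section 19), the limit can be identified through its independent increments, once one knows that the partial sums $S_k$ satisfy

$$\Big\|\max_{k\le n}|S_k|\Big\|_p=O(\sqrt n)\qquad\text{for some }p>2. \tag{1}$$

This bound is known, and its standard derivation takes two theorems. The first bounds $\|S_n\|_p$ (Yokoyama (1980), Rio (2000, Theorem 2.5), Dedecker and Doukhan (2003)). The second passes to the maximum by a bisection induction (Móricz (1976)). See Proposition 7 of the survey just cited.

The contribution of this note is a direct proof of (1) in a few lines. We apply the double telescoping of Rio and of Dedecker and Doukhan to the recursion $Q\mapsto(Q+\epsilon)^+$ instead of the recursion $S\mapsto S+\epsilon$. The maximum then costs no more work than a single sum. The recursion is that of Lindley (1952) and of the CUSUM chart of Page (1954). Garsia (1965) used it for the maximal ergodic theorem, and Newman and Wright (1981) for associated variables. We are not aware of an earlier proof of (1) by this combination.

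The other two steps, Billingsley's identification of the limit and summation by parts, are classical, and we carry them out in full. The only result about mixing that we quote is the covariance inequality for two random variables. The novelty claimed is in the proof: the theorem itself, also under our weaker assumptions, can be deduced from the known invariance principles.

Section 1 fixes the notation and Section 2 lists the assumptions. Section 3 contains the theorem and its proof.

## 1. Model and control statistic

In the in-control state the observations are $Y_n=\epsilon_n$, where $\{\epsilon_n\}$ is a centered stationary sequence with autocovariances $r_0(k)=E\epsilon_1\epsilon_{1+k}$. This is the hypothesis $H_0:m_0=\mathbf 0$ of Steland (2003), with his time points $t_n=n$. The time horizon $N$ and the bandwidth $h=h_N>0$ satisfy

$$N/h\to\zeta\in(0,\infty),\qquad N\to\infty .$$

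For a kernel $K$ put $K_h=h^{-1}K(\cdot/h)$. The process to be monitored is

$$\mathbb M_N(s)=\frac h{\sqrt N}\sum_{i=1}^{[Ns]}K_h(i-[Ns])\,\epsilon_i,\qquad s\in[0,1],$$

and its covariance function is

$$C_N(s,t)=E\,\mathbb M_N(s)\mathbb M_N(t)=\frac{h^2}N\sum_{i=1}^{[Ns]}\sum_{j=1}^{[Nt]}K_h(i-[Ns])K_h(j-[Nt])\,r_0(|i-j|).$$

We also write $S_k=\epsilon_1+\dots+\epsilon_k$, $S_0=0$, and $W_N(s)=N^{-1/2}S_{[Ns]}$.

## 2. Assumptions

For $k\ge0$ let $\alpha(k)$ be the supremum of $|P(F\cap G)-P(F)P(G)|$ over all $n$, all $F\in\sigma(\epsilon_i:i\le n)$, and all $G\in\sigma(\epsilon_i:i\ge n+k)$. We impose two conditions.

- **(E)** $\{\epsilon_n\}$ is centered and strictly stationary, $E|\epsilon_1|^\gamma<\infty$ for some $\gamma>2$, and $\alpha(k)=O(k^{-\beta})$ for some $\beta>\gamma/(\gamma-2)$.
- **(L)** $K$ is Lipschitz continuous.

Condition (L) is part of Steland's condition (K). His conditions (E1) and (E2) ask for a moment of order $r+\delta$, where $r\ge4$ and $\delta>0$, and for $\alpha(k)\sim ak^{-\beta}$ with $\beta>r(r+\delta)/(2\delta)$. They imply (E) with $\gamma=r+\delta$, because

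$$\frac{r(r+\delta)}{2\delta}=\frac r2\cdot\frac{\gamma}{\gamma-r}>\frac\gamma{\gamma-2}.$$

Under (E) we have $\beta(1-2/\gamma)>1$. We fix $p\in(2,3]$ so close to $2$ that $\theta=2/p-2/\gamma$ still satisfies $\beta\theta>1$. Then $p<\gamma$ and

$$A=\sum_{k\ge0}\alpha(k)^\theta<\infty .$$

## 3. The kernel-weighted partial sum process

Weak convergence in $D[0,1]$ with the Skorohod topology is denoted by $\Rightarrow$. We put $w(f,\eta)=\sup_{|s-t|\le\eta}|f(s)-f(t)|$. Three textbook facts will be used.

**(a) Covariance inequality** (Davydov (1968); Hall and Heyde (1980), Corollary A.2). Let $U$ be measurable with respect to $\sigma(\epsilon_i:i\le n)$, and $V$ with respect to $\sigma(\epsilon_i:i\ge n+k)$. If $U\in L_{q'}$, $V\in L_q$, and $1/q'+1/q<1$, then
$$|\operatorname{Cov}(U,V)|\le 8\,\alpha(k)^{1-1/q'-1/q}\,\|U\|_{q'}\|V\|_q .$$

**(b) Compactness** (Billingsley (1968), Theorems 6.1 and 15.5). Let $X_N$ be random elements of $D[0,1]$ with $X_N(0)=0$. Suppose that $\lim_{\eta\downarrow0}\limsup_NP(w(X_N,\eta)>\varepsilon)=0$ for all $\varepsilon>0$. Then each subsequence has a further subsequence converging weakly to a process with continuous paths.

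**(c) Skorohod representation** (Shorack and Wellner (1986), p. 47). If $X_N\Rightarrow X$ and $X$ has continuous paths, there are versions on a common probability space with $\|X_N-X\|_\infty\to0$ a.s.

By (a), $|r_0(k)|\le8\alpha(k)^{1-2/\gamma}\|\epsilon_1\|_\gamma^2$, which is summable under (E). Hence

$$\frac{ES_n^2}n=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)r_0(|k|)\ \longrightarrow\ \sigma^2:=r_0(0)+2\sum_{k\ge1}r_0(k). \tag{2}$$

The case $\sigma=0$ is allowed throughout.

**Theorem 3.1.** *Assume (E), (L), and $N/h\to\zeta\in(0,\infty)$. Then for all $s,t\in[0,1]$*

$$C_N(s,t)\to C_\zeta(s,t)=\sigma^2\int_0^{\min(s,t)}K(\zeta(u-s))\,K(\zeta(u-t))\,du. \tag{3}$$

*Moreover, $\mathbb M_N\Rightarrow\mathbb M_\zeta$ in $D[0,1]$, where $\mathbb M_\zeta$ is a centered Gaussian process with continuous paths and covariance function $C_\zeta$.*

By Section 2, this contains Theorem 3.1 of Steland (2003).

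### 3.1. A maximal inequality from the CUSUM recursion

**Lemma 3.1.** *Assume (E) and put $\kappa=20\sqrt A\,\|\epsilon_1\|_\gamma$. Then for all $n\ge1$*

$$\Big\|\max_{k\le n}|S_k|\Big\|_p\le\kappa\sqrt n .$$

*Proof.* Run the CUSUM recursion backwards from time $n$:

$$Q_{n+1}=0,\qquad Q_i=(\epsilon_i+Q_{i+1})^+=\max(0,\ \epsilon_i,\ \epsilon_i+\epsilon_{i+1},\ \dots,\ \epsilon_i+\dots+\epsilon_n).$$

Then $Q_1=\max_{0\le k\le n}S_k$ and $|Q_i-Q_{i+1}|\le|\epsilon_i|$. Put $\mu=\|Q_1\|_p<\infty$. By stationarity, $\|Q_i\|_p\le\mu$ for all $i$.

The convex function $f(x)=(x^+)^p$ satisfies $f(x)-f(y)\le f'(x)(x-y)$. With $x=\epsilon_i+Q_{i+1}$ and $y=Q_{i+1}$, this reads $Q_i^p-Q_{i+1}^p\le p\,\epsilon_iQ_i^{p-1}$. Telescoping twice gives

$$Q_1^p\le p\sum_{i=1}^n\epsilon_iQ_i^{p-1}=p\sum_{1\le i\le j\le n}\epsilon_iD_j,\qquad D_j=Q_j^{p-1}-Q_{j+1}^{p-1}. \tag{4}$$

The variable $D_j$ depends only on $\epsilon_j,\dots,\epsilon_n$. Since $p-1\le2$, the mean value theorem gives $|D_j|\le2|\epsilon_j|(Q_j^{p-2}+Q_{j+1}^{p-2})$. By Hölder's inequality,

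$$\|D_j\|_q\le4\|\epsilon_1\|_\gamma\,\mu^{p-2},\qquad\text{where }\ \frac1q=\frac1\gamma+\frac{p-2}p .$$

Now $E\epsilon_i=0$ and $1-1/\gamma-1/q=\theta$, so (a) yields

$$E\,\epsilon_iD_j\le32\,\alpha(j-i)^\theta\,\|\epsilon_1\|_\gamma^2\,\mu^{p-2},\qquad i\le j.$$

Taking expectations in (4), we obtain $\mu^p\le96\,nA\|\epsilon_1\|_\gamma^2\,\mu^{p-2}$. Hence $\mu\le\kappa\sqrt n/2$. Adding the same bound for $\{-\epsilon_i\}$ proves the lemma. □

### 3.2. The unweighted process

**Lemma 3.2.** *Under (E), $W_N\Rightarrow\sigma B$, where $B$ is a standard Brownian motion.*

*Proof.* Divide $[0,1]$ into $l$ intervals of equal length. On each of them $W_N$ gains at most $N/l+1$ summands. Also, $w(W_N,1/l)$ is at most three times the largest deviation of $W_N$, within one of these intervals, from its value at the left endpoint. By stationarity and Lemma 3.1,

$$\limsup_{N\to\infty}E\,w(W_N,1/l)^p\le l\,(3\kappa)^p\,l^{-p/2}.$$

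The right side tends to $0$ as $l\to\infty$, so (b) applies. Let $W$ be a continuous weak limit along a subsequence. The finite-dimensional distributions converge along that subsequence, and $W(0)=0$. It suffices to show that $W$ has the law of $\sigma B$.

*Moments.* For $s<t$, the increment $W_N(t)-W_N(s)$ is distributed as $N^{-1/2}S_{[Nt]-[Ns]}$. By Lemma 3.1 it is bounded in $L_p$, so its square is uniformly integrable. Using (2) and Fatou's lemma, we find that $\Delta=W(t)-W(s)$ satisfies

$$E\Delta=0,\qquad E\Delta^2=\sigma^2(t-s),\qquad E|\Delta|^p\le\kappa^p(t-s)^{p/2}. \tag{5}$$

*Independence.* Let $s_1,\dots,s_k\le s<s'<t$. The joint distribution function of $(W_N(s_1),\dots,W_N(s_k))$ and $W_N(t)-W_N(s')$ differs from the product of the two marginal ones by at most $\alpha([Ns']-[Ns])$, which tends to $0$. Thus $W(t)-W(s')$ is independent of $(W(s_1),\dots,W(s_k))$. Letting $s'\downarrow s$ and using continuity, we see that $W$ has independent increments.

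*Normality.* Split $[s,t]$ into $l$ equal parts. Apply (5) to each part, together with the Taylor bound $|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le|x|^p$. For fixed $\lambda\in\mathbb R$,

$$Ee^{\mathrm i\lambda(W(t)-W(s))}=\prod_{j=1}^l\Big(1-\frac{\lambda^2\sigma^2(t-s)}{2l}+O(l^{-p/2})\Big),$$

where the error terms are uniform in $j$. Since $p>2$, the product tends to $e^{-\lambda^2\sigma^2(t-s)/2}$ as $l\to\infty$. Hence $W$ has the law of $\sigma B$. □

### 3.3. Inserting the kernel

*Proof of Theorem 3.1.* Let $b=\sup_NN/h_N$, so that $\zeta\le b<\infty$. By (L) there is a finite signed measure $\nu$ on $[0,b]$ with

$$K(-y)=\nu([0,y]),\qquad0\le y\le b.$$

Denote its total variation by $\|\nu\|$. For $1\le i\le n\le N$ we have $K((i-n)/h)=\int\mathbf 1(i\le n-hx)\,\nu(dx)$. Take $n=[Ns]$, multiply by $N^{-1/2}\epsilon_i$, and sum over $i$. With $W_N$ set equal to $0$ at negative arguments, this gives

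$$\mathbb M_N(s)=\int W_N\Big(\frac{[Ns]-hx}N\Big)\,\nu(dx). \tag{6}$$

By Lemma 3.2 and (c), we may assume that $\|W_N-W\|_\infty\to0$ a.s., where $W$ has the law of $\sigma B$. Passing to these versions does not change the law of the process (6). Extend $W$ by $0$ to negative arguments and define

$$\mathbb M_\zeta(s)=\int W(s-x/\zeta)\,\nu(dx). \tag{7}$$

This process has continuous paths. It is centered and Gaussian, because the integrals are limits of Riemann–Stieltjes sums in $W$. The time arguments in (6) and (7) differ by at most $\eta_N=1/N+b\,|h/N-1/\zeta|$, which tends to $0$. Therefore

$$\|\mathbb M_N-\mathbb M_\zeta\|_\infty\le\|\nu\|\big(\|W_N-W\|_\infty+w(W,\eta_N)\big)\to0\qquad\text{a.s.},$$

and so $\mathbb M_N\Rightarrow\mathbb M_\zeta$.

By (6) and Lemma 3.1, $\|\mathbb M_N(s)\|_p\le\kappa\|\nu\|$. The products $\mathbb M_N(s)\mathbb M_N(t)$ are thus uniformly integrable, and $C_N(s,t)\to E\,\mathbb M_\zeta(s)\mathbb M_\zeta(t)$. To evaluate the limit, note that for $v,v'\le1$

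$$EW(v)W(v')=\sigma^2\int_0^1\mathbf 1(u\le v)\mathbf 1(u\le v')\,du,$$

and that for $u,s\in[0,1]$

$$\int\mathbf 1(u\le s-x/\zeta)\,\nu(dx)=\mathbf 1(u\le s)\,K(\zeta(u-s)).$$

Fubini's theorem applied to (7) now gives (3). □

**Remark 3.1.** Condition (L) was needed only to obtain $\nu$. It may therefore be replaced by the requirement that $y\mapsto K(-y)$ be right-continuous and of bounded variation on $[0,b]$. This covers the moving sum kernel $K=\mathbf 1_{(-1,0]}$.

**Remark 3.2.** The proof also settles two points in the original argument. First, the estimate given there for $C_N(s,t)$ shows boundedness, whereas (3) shows convergence. Second, display (10) there asserts fourth moments of order $|t-s|^4$ for the increments. By Jensen's inequality and (3), for $s<t$,

$$\liminf_{N}E(\mathbb M_N(t)-\mathbb M_N(s))^4\ge\Big(\sigma^2\int_s^tK^2(\zeta(u-t))\,du\Big)^2 .$$

Thus the exponent cannot exceed $2$ when $\sigma K(0)\ne0$. The statement of the theorem is unaffected.

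## 4. Conclusions

Under (E) and (L), with $N/h\to\zeta\in(0,\infty)$, the Gaussian limit of the kernel-weighted process follows from the pathwise inequality (4), the covariance inequality, and general facts about weak convergence. The large and small blocks, the coupling lemma, the truncation, and the fourth-order moment sums of the original proof are not needed. Nor are martingale approximation and the bisection step for maxima. Formula (3) shows that serial dependence enters the limit only through the long-run variance $\sigma^2$.
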